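\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}

\title{The Cost of Input Convexity for Deep Neural Networks in Low Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that in fixed dimension, input convex maxout networks match ReLU networks on smooth strongly convex functions at a quasi-polynomial cost in size. For general convex functions, we prove an exponential gap already in dimension three.
\end{abstract}

\section{Introduction}

How much is lost by making a neural network convex by construction is a basic question in shape-constrained learning and optimal transport. The standard device is the input convex network of \citet{amos}, in which the weights between hidden neurons are nonnegative. These networks are universal for convex functions \citep{chen}, but the proof takes a maximum of affine functions and gains nothing from depth. \citet{hundrieser} showed that with ReLU activation they need $\Omega(\eps^{-1/2})$ neurons to approximate $x^2$ within $\eps$, whereas $O(\log\frac1\eps)$ maxout neurons suffice. They extended the exponential rate to monomials and to power series with nonnegative coefficients. They also pointed out that the usual route to further functions is blocked, because multiplication is not convex.

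On the negative side, \citet{hertrich} used extension complexity to prove exponential size lower bounds for input convex maxout networks. Their examples, such as maximum weight matching, have growing dimension. In fixed dimension, \citet{valerdi} and \citet{bakaev} proved lower bounds on the depth needed for exact representation, with maxout and ReLU neurons respectively. These do not give a superpolynomial gap in size.

To our knowledge the following question has remained open. \emph{In fixed dimension, if a convex function is approximated by a small ReLU network, is it also approximated by a small input convex maxout network?} We show that the answer depends on the conditioning of the function. The results are these:
\begin{enumerate}
\item For smooth strongly convex functions the answer is yes. A ReLU network of size $N$ and depth $L$, with weights at most $2^N$, can be replaced by an input convex network of size $N^{O(1+\log L/\log\log N)}$. This is always quasi-polynomial, and it is polynomial for polylogarithmic depth. The same construction gives exponential convergence for every analytic function with positive definite Hessian.
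\item For general convex functions the answer is no in every dimension $d\ge3$. One explicit function has ReLU approximations of size $O(\log^2\frac1\eps)$, but needs $\Omega(\eps^{-1/7})$ neurons in an input convex network of any depth and with any weights. It follows that a power of the condition number is unavoidable in the first result.
\end{enumerate}
We do not know whether the first bound can be made polynomial at all depths, or whether it holds for all convex functions when $d\le2$.

\section{Setting of the problem}

This section fixes the networks and the function class, and records two elementary properties. Our conventions are as follows.
\begin{enumerate}
\item $\Omega=[-1,1]^d$, and $\Omega_\delta=[-1+\delta,1-\delta]^d$ for $0<\delta<1$. The norm $|\cdot|$ is Euclidean and logarithms are binary. The letter $C$ denotes constants that depend only on $d$.
\item A \emph{ReLU network} is a feedforward network with weights of either sign. Its depth $L\ge1$ is the number of hidden layers. Its size counts neurons and nonzero parameters.
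\item A \emph{Boolean circuit} consists of two-input NAND gates, and its size counts inputs and gates. Adding $m$ integers of $m$ bits, and multiplying or comparing two of them, takes size $m^{O(1)}$ and depth $O(\log m)$ \citep{wegener}.
\item For $S\ge16$ and $D\ge1$ put $E(S,D)=S^{1+\log D/\log\log S}$. This is increasing in both arguments. Taking logarithms shows that for $c\ge1$,
\begin{equation}\label{eq:E}
E\big(S^c,(D\log S)^c\big)\le E(S,D)^{2c^2}.
\end{equation}
\end{enumerate}

\begin{defn}
A \emph{convex network} with $U$ neurons is a sequence of functions
\[
u_i=\max(p_i^0,p_i^1),\qquad p_i^\beta(x)=a_i^\beta(x)+\sum_{j<i}w_{ij}^\beta u_j(x),\qquad i=1,\dots,U,
\]
where the $a_i^\beta$ are affine and $w_{ij}^\beta\ge0$. The $p_i^\beta$ are its \emph{pre-activations}, and $u_U$ is its output. Its \emph{size} is $U$ plus the number of nonzero $w_{ij}^\beta$.
\end{defn}

This is the input convex maxout model of \citet{hertrich}, with biases. It contains the ReLU networks of \citet{amos} and the layered maxout networks of \citet{hundrieser}.

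\begin{prop}\label{prop:closure}
A maximum of $k$ neurons, or a nonnegative combination of $k$ neurons plus an affine function, can be appended to a convex network at cost $O(k)$. A convex network of size $N$ can be arranged in layers, each connected only to the input and to the preceding layer, with size $O(N^2)$.
\end{prop}

\begin{proof}
Use a binary tree for the maximum, and one neuron with $p^0=p^1$ for the combination. For the last claim, put $u_i$ in layer $i$ and copy it forward as $\max(u_i,u_i)$.
\end{proof}

\begin{defn}
For $\kappa\ge1$, the class $\mathcal K_\kappa$ consists of the $f\in C^1(\Omega)$ with $|\nabla f|\le\kappa$ and
\begin{equation}\label{eq:class}
\tfrac12|z-x|^2\le f(z)-f(x)-\nabla f(x)\cdot(z-x)\le\tfrac\kappa2|z-x|^2,\qquad x,z\in\Omega.
\end{equation}
For such $f$ we write
\[
\varphi(y)=\max_{z\in\Omega}\big(z\cdot y-f(z)\big),\qquad Y=\{y\in\R^d:\operatorname{dist}(y,\nabla f(\Omega_\delta))\le\delta/4\}.
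\]
\end{defn}

Every strongly convex function with Lipschitz gradient has a positive multiple in some $\mathcal K_\kappa$.

\begin{prop}\label{prop:conj}
Let $f\in\mathcal K_\kappa$, $x\in\Omega_\delta$, $y\in\R^d$ and $\rho=|y-\nabla f(x)|$. Then
\begin{equation}\label{eq:conj}
\frac{\min(\rho,\delta)^2}{2\kappa}\le f(x)-\big(x\cdot y-\varphi(y)\big)\le\frac{\rho^2}2.
\end{equation}
Moreover $Y\subseteq\nabla f(\Omega_{\delta/2})$, so $|y|\le\kappa$ on $Y$.
\end{prop}

\begin{proof}
The middle term is the maximum over $z\in\Omega$ of
\[
(y-\nabla f(x))\cdot(z-x)-\big[f(z)-f(x)-\nabla f(x)\cdot(z-x)\big].
\]
This expression is at most $\rho|z-x|-\frac12|z-x|^2$, which gives the upper bound. For the lower bound, move from $x$ a distance $\min(\rho,\delta)/\kappa$ in the direction $y-\nabla f(x)$. The maximum is nonnegative, so the maximizer satisfies $|z-x|\le2\rho$. If $\rho\le\delta/4$, it lies in $\Omega_{\delta/2}$, and hence $\nabla f(z)=y$.
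\end{proof}

Our main theorem reads as follows.

\begin{thm}\label{thm:main}
Let $f\in\mathcal K_\kappa$, $0<\delta<1$ and $0<\eps\le1/16$. Let $g$ be a ReLU network of size $N$ and depth $L$, with parameters of absolute value at most $2^N$, such that $|f-g|\le\eps$ on $\Omega$. Put $Z=16+\kappa N/\delta$. Then there is a convex network $F$ of size at most
\[
Z^{\,C\,(1+\log L/\log\log Z)}
\]
such that $|f-F|\le128\,d\,\eps$ on $\Omega_\delta$.
\end{thm}

The network $g$ need not be convex. Its error can be as small as $N^{-\Theta(L)}$, in which case a maximum of affine functions needs $N^{\Theta(L)}$ terms.

\section{Proof}

A tangent plane of $f$ with slope on a fine grid is a convex combination of tangent planes with slopes on a coarser grid, plus a constant. After rounding, this constant takes few values, so a few neurons can refine exponentially many planes at once. The difficulty is that a maximum always prefers the largest constant. We therefore need a subnetwork that lowers its value whenever the constant is wrong.

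\begin{defn}
A \emph{test} on $z\in\{0,1\}^n$ is a directed acyclic graph whose leaves carry $0$, $1$ or an indicator $\mathbf 1[z_i=\beta]$. Every other node takes the maximum, or a fixed convex combination, of its children. The size is the number of edges. It is a test \emph{for} $P:\{0,1\}^n\to\{0,1\}$ if its output is $1$ when $P(z)=1$, and at most $1-\gamma$ when $P(z)=0$, where $\gamma=1/(2n+2)$.
\end{defn}

The next lemma is a form of the space-bounded interactive proofs of \citet{fortnow}. We prove it in the form we need. The proof uses the sum-check protocol of \citet{lund}, applied layer by layer as in \citet{goldwasser}, with two claims merged as in \citet{chiesa}.

\begin{lem}\label{lem:test}
If $P$ has a Boolean circuit of size at most $S$ and depth at most $D$, with $S\ge16$ and $D\ge1$, then $P$ has a test of size $E(S,D)^{O(1)}$.
\end{lem}

\begin{proof}
Put $b=\lceil\sqrt{\log S}\rceil$ and $m=\lceil\log S/\log b\rceil$. Take a prime $p$ with $12Dmb<p\le24Dmb$, and let $H=\{0,\dots,b-1\}\subset\F_p$. Give the nodes of the circuit distinct addresses in $H^m$. Let $V_0(a)=z_i$ if $a$ is the address of input $i$, and $V_0(a)=0$ otherwise. For $1\le t\le D$ let
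\[
V_t(a)=\alpha_a+\beta_aV_{t-1}(l_a)V_{t-1}(r_a).
\]
Here $(\alpha_a,\beta_a)=(1,-1)$ at a gate with children $l_a,r_a$. At all other addresses $(\alpha_a,\beta_a)=(0,1)$ and $l_a=r_a=a$. Then $V_D$ equals $P(z)$ at the output address.

Extend $V_t$ to $\F_p^m$ by $V_t(u)=\sum_a\chi_a(u)V_t(a)$, where the $\chi_a$ are the Lagrange polynomials of $H^m$. Fix $t\ge1$, $u,u'\in\F_p^m$ and $\xi\in\F_p$, and put $c_a=\chi_a(u)+\xi\chi_a(u')$. Then
\begin{equation}\label{eq:sumcheck}
V_t(u)+\xi V_t(u')=\sum_ac_a\alpha_a+\sum_{v,w\in H^m}Q(v,w),\qquad Q(v,w)=A(v,w)V_{t-1}(v)V_{t-1}(w),
\end{equation}
where $A(v,w)=\sum_ac_a\beta_a\chi_{l_a}(v)\chi_{r_a}(w)$ does not depend on $z$. The polynomial $Q$ has degree less than $2b$ in each of its $2m$ variables. Let $Q_i(s_1,\dots,s_i)$ be its sum as the last $2m-i$ variables range over $H$.

For each $(t,u,u',\xi)$, the test has one node for each of the following claims about $z$.
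\begin{enumerate}
\item For $t\ge1$, the claim $V_t(u)+\xi V_t(u')=\tau$ is identified with $Q_0=\tau-\sum_ac_a\alpha_a$, by \eqref{eq:sumcheck}.
\item For $i<2m$, the node for $Q_i(s_1,\dots,s_i)=\tau$ is a maximum over the univariate polynomials $\zeta$ of degree less than $2b$ with $\sum_{s\in H}\zeta(s)=\tau$. The term for $\zeta$ is the average over $s\in\F_p$ of the nodes for $Q_{i+1}(s_1,\dots,s_i,s)=\zeta(s)$.
\item The node for $Q_{2m}(v,w)=\tau$ is the maximum of $0$ and one term for each pair $(\sigma,\sigma')$ with $A(v,w)\sigma\sigma'=\tau$. This term is the average over $\xi'\in\F_p$ of the nodes for $V_{t-1}(v)+\xi'V_{t-1}(w)=\sigma+\xi'\sigma'$.
\item For $t=0$, the claim $V_0(u)+\xi V_0(u')=\tau$ has the form $\sum_{i\le n}c_iz_i=\tau$. Its node is $R_{n,\tau}$, where
\[
R_{0,\tau}=\mathbf 1[\tau=0],\qquad R_{i,\tau}=\max_{\beta\in\{0,1\}}\frac{\mathbf 1[z_i=\beta]+iR_{i-1,\tau-c_i\beta}}{i+1}.
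\]
\end{enumerate}
The root claims that $V_D=1$ at the output address.

By induction, $R_{i,\tau}=1$ if $\sum_{l\le i}c_lz_l=\tau$, and $R_{i,\tau}\le1-\frac1{i+1}$ otherwise. Every true claim has value $1$, since one can choose the true polynomial in rule 2 and the true values in rule 3. For a false claim, every available choice differs from the true one. In the average that follows, at most a fraction $2b/p$ of the claims are then true. There are $D(2m+1)$ such averages between the root and rule 4. So if $P(z)=0$, the root is below $1$ by at least
\[
\frac{(1-2b/p)^{D(2m+1)}}{n+1}\ge\frac{1-6Dmb/p}{n+1}\ge\gamma.
\]

There are $O(Dmn\,p^{4m+2})$ claims, and each contributes $O(p^{2b+1})$ edges. The size bound follows because $n\le S$, $m+b=O(\log S/\log\log S)$ and $\log p=O(\log D+\log\log S)$.
\end{proof}

We now use tests to turn a circuit for $\varphi$ into a convex network for $f$.

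\begin{lem}\label{lem:refine}
Let $f\in\mathcal K_\kappa$ and $h=2^{-t}$, where $t\ge0$ is an integer. Encode vectors $k\in\Z^d$ with $|k|\le\kappa/h$ in binary, using $n=d(t+\lceil\log\kappa\rceil+2)$ bits. Suppose that a Boolean circuit of size $S$ and depth $D\ge1$ computes an integer $\psi(k)$ such that
\[
|h^2\psi(k)-\varphi(hk)|\le h^2\qquad\text{whenever }hk\in Y.
\]
Put $Z=16+\kappa S/\delta$. Then some convex network $F$ of size at most $E(Z,D)^C$ satisfies $|f-F|\le2dh^2$ on $\Omega_\delta$.
\end{lem}

\begin{proof}
Put $A=10d^2$ and $M=60d^2\kappa/\gamma$. Let $q$ be the least power of two with $q^2\ge8\kappa(M+1)$. Since $n\le S$, we have $40d\kappa\le q\le Z^C$.

If $4qh>\delta$, let $F$ be the maximum of $x\cdot y-\varphi(y)$ over $y\in h\Z^d\cap[-\kappa-1,\kappa+1]^d$. It has at most $Z^C$ terms, and its error is at most $dh^2/8$ by \eqref{eq:conj}. Otherwise put $h_j=q^jh$, and let $J\ge0$ be the largest integer with $4qh_J\le\delta$. Note that $J\le t$.

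\emph{Step 1: the affine pieces.} For $0\le j\le J$ let $I_j=\{k\in\Z^d:h_jk\in Y\}$. For $k\in I_j$ define
\[
a_j(k)=\big\lfloor q^{-2j}\psi(q^jk)+\tfrac12\big\rfloor,\qquad \ell_{j,k}(x)=h_jk\cdot x-h_j^2a_j(k).
\]
Then $|h_j^2a_j(k)-\varphi(h_jk)|\le h_j^2$. Given $x\in\Omega_\delta$, write
\[
\rho_j(k)=|k-\nabla f(x)/h_j|,\qquad \Gamma_j(k)=\big(f(x)-\ell_{j,k}(x)\big)/h_j^2.
\]
Every $k\in\R^d$ with $\rho_j(k)\le q$ satisfies $h_jk\in Y$. By \eqref{eq:conj},
\begin{equation}\label{eq:gap}
\frac{\min(\rho_j(k),q)^2}{2\kappa}-1\le\Gamma_j(k)\le\frac{\rho_j(k)^2}2+1,\qquad k\in I_j.
\end{equation}
Put $\theta_j=f-Mh_j^2$, and call $k\in I_j$ \emph{visible} at $x$ if $\ell_{j,k}(x)>\theta_j(x)$, that is, $\Gamma_j(k)<M$. By \eqref{eq:gap}, a visible $k$ has $\rho_j(k)<q/2$. Hence each residue class modulo $q$ contains at most one visible $k$.

\emph{Step 2: the invariant.} A \emph{condition} $\pi$ on $k$ is either the trivial condition $\top$ or a prescribed value for one bit of $k$. There are $2n+1$ conditions. For each residue $r\in\{0,\dots,q-1\}^d$ and each $\pi$, we build a neuron $G_{j,r,\pi}$ such that on $\Omega_\delta$,
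\begin{equation}\label{eq:inv}
\max(\theta_j,G_{j,r,\pi})=\max\big(\{\theta_j\}\cup\{\ell_{j,k}:k\in I_j,\ k\equiv r,\ k\text{ satisfies }\pi\}\big).
\end{equation}
In other words, $G_{j,r,\pi}(x)=\ell_{j,k}(x)$ if a visible $k\equiv r$ satisfies $\pi$, and $G_{j,r,\pi}(x)\le\theta_j(x)$ if there is no such $k$. In both cases $G_{j,r,\pi}\le f+h_j^2$.

Fix a constant $c_0\le\min_\Omega\theta_J$. At level $J$, take the maximum of $c_0$ and the affine functions in \eqref{eq:inv}. Since $h_J>\delta/(4q^2)$, we have $|I_J|\le Z^C$.

\emph{Step 3: from level $j$ to level $j-1$.} Fix a residue $r'$ and a condition $\pi$. Put $\lambda_i=r'_i/(2dq)$ for $1\le i\le d$, and $\lambda_0=1-\sum_{i\ge1}\lambda_i>\frac12$. For $k\in\Z^d$ write
\[
k'=qk+r',\qquad k_0=k,\qquad k_i=k+2d\,e_i,
\]
where $e_i$ is the $i$-th unit vector. Then $k'/q=\sum_{i=0}^d\lambda_ik_i$. Call $k$ \emph{admissible} if $k_0,\dots,k_d\in I_j$ and $k'\in I_{j-1}$. For admissible $k$,
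\begin{equation}\label{eq:comb}
\ell_{j-1,k'}=\sum_{i=0}^d\lambda_i\ell_{j,k_i}+h_j^2\Delta(k),\qquad\Delta(k)=\sum_{i=0}^d\lambda_ia_j(k_i)-q^{-2}a_{j-1}(k')\in\frac1{2dq^2}\Z.
\end{equation}

Let $\mathcal D=[-A,A]\cap\frac1{2dq^2}\Z$. For each $\Delta\in\mathcal D$ there is a Boolean circuit $P_\Delta$ which, on admissible $k$, decides whether $\Delta(k)=\Delta$ and $k'$ satisfies $\pi$. It consists of $d+2$ copies of the circuit for $\psi$ and at most $C$ arithmetic operations. So it has size at most $Z^C$ and depth at most $D+C\log Z$. Its output on other $k$ will not matter.

Take a test for $P_\Delta$ from Lemma \ref{lem:test}, and fix a residue $r$. Replace the leaf $0$ by $c_0$ and the leaf $1$ by $G_{j,r,\top}$. Replace the indicator of each bit condition $\pi'$ by $G_{j,r,\pi'}$. Call the resulting neuron $T_{r,\Delta}$. We claim that at each $x\in\Omega_\delta$:
\begin{enumerate}
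\item[(a)] if no $k\equiv r$ is visible, then $T_{r,\Delta}\le\theta_j$;
\item[(b)] if $k\equiv r$ is visible and $P_\Delta(k)=0$, then $T_{r,\Delta}\le(1-\gamma)\ell_{j,k}+\gamma\theta_j$;
\item[(c)] if $k\equiv r$ is visible and $P_\Delta(k)=1$, then $T_{r,\Delta}=\ell_{j,k}$.
\end{enumerate}
In case (a) all leaves are at most $\theta_j$. In the other cases, a leaf with Boolean value $1$ at $k$ now equals $\ell_{j,k}$, and a leaf with Boolean value $0$ is now at most $\theta_j$. Maxima and convex combinations are monotone and commute with increasing affine maps. This proves (b) and the upper bound in (c). A test with output $1$ has choices at its maximum nodes that give positive weight only to leaves of value $1$. These choices prove the lower bound in (c).

Now define
\begin{equation}\label{eq:step}
G_{j-1,r',\pi}=\max_{r,\ \Delta\in\mathcal D}\Big[\lambda_0T_{r,\Delta}+\sum_{i=1}^d\lambda_iG_{j,r+2de_i,\top}+h_j^2\Delta\Big],
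\end{equation}
where residues are reduced modulo $q$.

\emph{Step 4: the invariant is preserved.} Fix $x\in\Omega_\delta$. For the inequality $\le$ in \eqref{eq:inv}, consider one bracket in \eqref{eq:step}. If $T_{r,\Delta}\le f-3Ah_j^2$, the bracket is at most
\[
f+h_j^2\big(-\tfrac32A+\tfrac12+A\big)\le f-h_j^2\le\theta_{j-1},
\]
since $M\le q^2$.

Suppose instead that $T_{r,\Delta}>f-3Ah_j^2$. As $\gamma M\ge3A+1$, cases (a) and (b) are excluded. So some visible $k\equiv r$ has $P_\Delta(k)=1$ and $\Gamma_j(k)<3A$. By \eqref{eq:gap}, $\rho_j(k)\le8d\sqrt\kappa$. Hence $\rho_j(k_i)$ and $\rho_j(k'/q)$ are at most $10d\sqrt\kappa\le q$, and $k$ is admissible. Also $\Gamma_j(k_i)\le50d^2\kappa+1<M$, so every $k_i$ is visible. By \eqref{eq:comb}, the bracket equals $\ell_{j-1,k'}(x)$. Here $k'\in I_{j-1}$, $k'\equiv r'$, and $k'$ satisfies $\pi$, as required.

For the inequality $\ge$, let $k'=qk+r'$ be visible at level $j-1$ and satisfy $\pi$. Then $\rho_j(k'/q)<\frac12$, so $\rho_j(k_i)\le\frac12+\sqrt d+2d\le4d$. Thus $k$ is admissible and $\Gamma_j(k_i)\le8d^2+1<M$. Evaluating \eqref{eq:comb} at $x$ gives
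\[
\Delta(k)=\sum_{i=0}^d\lambda_i\Gamma_j(k_i)-q^{-2}\Gamma_{j-1}(k')\in[-2,8d^2+2],
\]
so $\Delta(k)\in\mathcal D$. By (c), the bracket with $r\equiv k$ and $\Delta=\Delta(k)$ equals $\ell_{j-1,k'}(x)$. This proves \eqref{eq:inv} at level $j-1$.

\emph{Step 5: error and size.} Let $F=\max_rG_{0,r,\top}$, so that $F\le f+h^2$. The lattice point $k$ nearest to $\nabla f(x)/h$ lies in $I_0$ and has $\Gamma_0(k)\le d/8+1$. It is visible, and therefore $F(x)\ge f(x)-2dh^2$.

The construction uses $J(2n+1)q^{2d}|\mathcal D|\le Z^C$ tests. Each has size at most $E(Z,D)^C$, by Lemma \ref{lem:test} and \eqref{eq:E}. Proposition \ref{prop:closure} gives the size bound.
\end{proof}

It remains to compute $\varphi$ from the given ReLU network.

\begin{proof}[Proof of Theorem \ref{thm:main}]
We first bound the accuracy by counting pieces, as in \citet{telgarsky} and \citet{yarotsky}. On a coordinate axis, each layer of $g$ multiplies the number of affine pieces by at most $N+1$. So $g$ is affine on a segment in $\Omega$ of length $l\ge2(N+1)^{-L}$. The second difference of $f$ at its endpoints and midpoint is at least $l^2/4$ by \eqref{eq:class}, and it is at most $4\eps$. Hence $\log\frac1\eps\le CL\log Z$.

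Since $L\le N$, all intermediate values of $g$ on $\Omega$ are at most $2^{CN^2}$ in absolute value. The same bound holds for the Lipschitz constant of any composition of its layers. Round the parameters and intermediate values to $Z^C$ binary digits. This gives a Boolean circuit $\hat g$ of size $Z^C$ and depth $CL\log Z$, with $|\hat g-f|\le2\eps$ at the dyadic points used below.

Choose $h=2^{-t}$ with $16\eps\le h^2<64\eps$, and let $y=hk\in Y$. By Proposition \ref{prop:conj}, $y=\nabla f(z)$ for some $z\in\Omega$. Therefore
\begin{equation}\label{eq:obj}
\tfrac12|x-z|^2\le\varphi(y)-\big(x\cdot y-f(x)\big)\le\tfrac\kappa2|x-z|^2,\qquad x\in\Omega.
\end{equation}
Let $s$ be the least integer with $4^s\ge\kappa d$, and put $X_i=2^{-i-s}\Z^d\cap\Omega$. Start from $x^{(-1)}=0$. For $i=0,\dots,t$, let $x^{(i)}$ maximize $x\cdot y-\hat g(x)$ over the points of $X_i$ within sup-distance $2^{2-i}$ of $x^{(i-1)}$. There are at most $C\kappa^{d/2}$ candidates.

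Assume that $\|x^{(i-1)}-z\|_\infty\le2^{1-i}$, which holds for $i=0$. Then the point of $X_i$ nearest to $z$ is a candidate, and the middle term of \eqref{eq:obj} is at most $4^{-i}/8$ there. At $x^{(i)}$ it is therefore at most $4^{-i}/8+4\eps\le4^{-i}/2$. Thus $|x^{(i)}-z|\le2^{-i}$, and the induction continues. At the last stage,
\[
\big|x^{(t)}\cdot y-\hat g(x^{(t)})-\varphi(y)\big|\le h^2/8+2\eps\le h^2/4.
\]

Rounding to the nearest multiple of $h^2$ gives a circuit for $\psi$ as in Lemma \ref{lem:refine}. Since $t\le CL\log Z$, it has size at most $Z^C$ and depth at most $(L\log Z)^C$. By Lemma \ref{lem:refine} and \eqref{eq:E}, we obtain a convex network of size $E(Z,L)^C$ with error at most $2dh^2\le128d\eps$.
\end{proof}

For analytic functions, Lemma \ref{lem:refine} gives exponential convergence with no sign condition on the Taylor coefficients.

\begin{cor}
Let $f$ be real analytic near $\Omega$, with positive definite Hessian on $\Omega$. For all sufficiently small $\eps$, some convex network of size at most $(\log\frac1\eps)^C$ approximates $f$ within $\eps$ on $\Omega$.
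\end{cor}

\begin{proof}
The hypotheses hold on a slightly larger cube. After rescaling, we may assume that $f\in\mathcal K_\kappa$ and approximate it on $\Omega_\delta$, for fixed $\kappa$ and $\delta$. The map $\nabla f$ is an analytic diffeomorphism from the interior of $\Omega$ onto a neighborhood of the compact set $Y$. On this neighborhood $\varphi(y)=y\cdot z-f(z)$ with $z=(\nabla f)^{-1}(y)$, so $\varphi$ is analytic.

By compactness, $Y$ is covered by finitely many dyadic cubes on which the Taylor series of $\varphi$ about the center converges geometrically. On each cube, accuracy $4^{-t}/2$ is attained by a polynomial of degree $O(t)$ with $O(t)$-bit coefficients. Select the cube, evaluate the monomials by balanced product trees, add, and round. This computes $\psi$ with size $O(t^C)$ and depth $D=O(\log^2t)$, where the implied constants depend on $f$. Since $Z\ge t$, we have $D\le\log^3Z$ for large $t$, and then $E(Z,D)\le Z^4$. Apply Lemma \ref{lem:refine} with the least $t$ such that $2d\,4^{-t}\le\eps$.
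\end{proof}

\section{The size gap in the general case}

We now show that Theorem \ref{thm:main} fails without condition \eqref{eq:class}. The example is the maximum value of a quartic polynomial, as a function of its coefficients:
\[
f_*(x)=\max_{\tau\in\R}p_x(\tau),\qquad p_x(\tau)=x_1\tau+x_2\tau^2+x_3\tau^3-\tau^4,\qquad x\in\R^3.
\]
This function is finite and convex, hence Lipschitz on bounded sets.

\begin{thm}\label{thm:gap}
For every $0<\eps\le1/8$, a ReLU network of size $O(\log^2\frac1\eps)$, with parameters of magnitude $O(\eps^{-2})$, approximates $f_*$ within $\eps$ on $[-1,1]^3$. In contrast, every convex network $F$ with $U$ neurons satisfies
\[
\max_{x\in[-1/2,1/2]^3}|f_*(x)-F(x)|\ge10^{-9}\,U^{-7}.
\]
\end{thm}

Matching a ReLU network of size $N$ can thus take $2^{\Omega(\sqrt N)}$ neurons. The result extends to every $d\ge3$ by adding dummy variables.

Restricting $\tau$ to $m$ equally spaced values approximates $f_*$ on the cube within $O(m^{-2})$ by a slice of the support function of a four-dimensional cyclic polytope. That polytope has an extended formulation of size $O(\log^2m)$ \citep{bogomolov}, so extension complexity cannot give the lower bound. We use instead that any two values of $\tau$ can be maximizers simultaneously. This neighborliness was used by \citet{valerdi} for depth lower bounds, and by \citet{fawzi} and \citet{averkov} to rule out exact conic representations.

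For the lower bound, fix $F$ and let $\eps$ be its error. Let $T$ consist of $m=9U+1$ equally spaced points of $[-\frac18,\frac18]$, with spacing $h=1/(36U)$. Define
\[
x(s,t)=\big(2st(s+t),\,-s^2-4st-t^2,\,2(s+t)\big),\qquad \bar x_t=\frac1m\sum_{s\in T}x(s,t).
\]
For $s,t\in T$ these points lie in $[-\frac12,\frac12]^3$. We have $x(s,t)=x(t,s)$ and
\[
p_{x(s,t)}(\tau)=s^2t^2-(\tau-s)^2(\tau-t)^2.
\]
For fixed $t$, all these polynomials are maximized at $\tau=t$, and so is their average. Hence
\begin{equation}\label{eq:values}
f_*(x(s,t))=s^2t^2,\qquad f_*(\bar x_t)=\frac1m\sum_{s\in T}f_*(x(s,t)).
\end{equation}

Regard the neurons and pre-activations of $F$ as the $3U$ nodes of a directed graph, with output node $o$. For each $t\in T$ and each neuron, \emph{choose} a pre-activation that attains the maximum at $\bar x_t$. The edge from the neuron to the chosen pre-activation gets weight $\omega^t=1$, and the edge to the other gets weight $0$. The edge from $p_i^\beta$ to $u_j$ gets weight $\omega^t=w_{ij}^\beta$. For a node $v$ define:
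\begin{enumerate}
\item the \emph{flow} $\mu_v^t$, the sum over paths from $o$ to $v$ of the product of the edge weights, with $\mu_o^t=1$;
\item the affine function $a_v^t$ that $v$ computes when every maximum is replaced by its chosen argument;
\item the coefficient $c_v(t)$ of $s^2$ in the quadratic polynomial $s\mapsto a_v^t(x(s,t))$, namely
\[
c_v(t)=\nabla a_v^t\cdot(2t,-1,0).
\]
\end{enumerate}
For a three-element set $A\subset T$, let $[A]c$ denote the second divided difference of a function $c$ on $A$. It extracts the coefficient of $t^2$ from a polynomial of degree at most two. The absolute values of its three weights sum to at most $2/h^2$.

\begin{lem}\label{lem:rigid}
Put $\eta=8m\eps/h^4$, and let $A,B\subset T$ be three-element sets. Then $|[A]c_o-1|\le2\eta$. If $\mu_v^t\ge\mu\ge0$ for all $t\in A\cup B$, then
\[
\mu\,\big|[A]c_v-[B]c_v\big|\le\eta.
\]
\end{lem}

\begin{proof}
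Let $r_v^t=v-a_v^t$. By induction along the network, $r_v^t(\bar x_t)=0$ and
\[
r_v^t\ge\sum_{v'}\omega^t(v,v')\,r_{v'}^t\ge0\qquad\text{on }\R^3.
\]
Iterating this along the paths from $o$ to $v$ gives $r_o^t\ge\mu_v^tr_v^t$. Since $a_o^t$ is affine, \eqref{eq:values} gives
\[
\frac1m\sum_{s\in T}r_o^t(x(s,t))=\frac1m\sum_{s\in T}F(x(s,t))-F(\bar x_t)\le2\eps.
\]
Consequently
\begin{equation}\label{eq:flow}
0\le\mu_v^t\,r_v^t(x(s,t))\le2m\eps,\qquad s,t\in T.
\end{equation}
In particular $|a_o^t(x(s,t))-s^2t^2|\le(2m+1)\eps$. Applying $[A]$ in both variables proves the first claim.

For the second claim assume $\mu>0$, and let $t\in A$, $s\in B$. By the symmetry of $x(s,t)$,
\[
a_v^t(x(s,t))-a_v^s(x(t,s))=r_v^s(x(t,s))-r_v^t(x(s,t)).
\]
By \eqref{eq:flow}, the right side is at most $2m\eps/\mu$ in absolute value. Applying $[B]$ in $s$ and $[A]$ in $t$ turns the left side into $[A]c_v-[B]c_v$.
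\end{proof}

Thus the divided difference at a node hardly depends on the triple, provided the triple carries flow. We follow it from the output down to the affine terms, where it vanishes.

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:gap}]
For each node $v$, let $A_v$ consist of three points $t\in T$ with the largest flows $\mu_v^t$, breaking ties arbitrarily. Put $\Lambda_v=[A_v]c_v$. Since $m>9U$, some $t_*\in T$ lies in no $A_v$. Write $\mu_v$ and $\omega$ for the flows and weights at $t_*$. Then
\begin{equation}\label{eq:top}
\mu_v^t\ge\mu_v\qquad\text{for all }t\in A_v.
\end{equation}
Define
\[
e_v=\mu_v\Big(\Lambda_v-\sum_{v'}\omega(v,v')\Lambda_{v'}\Big).
\]
For $v'\ne o$ we have $\mu_{v'}=\sum_v\mu_v\omega(v,v')$. Hence $\sum_ve_v=\Lambda_o$.

Let $v$ be a pre-activation. Its outgoing weights do not depend on $t$. Its affine term contributes a polynomial of degree at most one to $c_v(t)$, so
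\[
\Lambda_v=\sum_{v'}\omega(v,v')[A_v]c_{v'}.
\]
By \eqref{eq:top}, every $t\in A_v\cup A_{v'}$ has $\mu_{v'}^t\ge\mu_v\omega(v,v')$. Applying Lemma \ref{lem:rigid} at each child $v'$ gives $|e_v|\le(U-1)\eta$.

Let $v$ be a neuron. If $\mu_v=0$, then $e_v=0$. Otherwise let $v'$ be the pre-activation chosen for $t_*$. Its only parent is $v$, so $\mu_{v'}=\mu_v>0$. By \eqref{eq:top}, every $t\in A_{v'}$ has positive flow at $v'$, and so also chooses $v'$. For these $t$ we get $c_v(t)=c_{v'}(t)$ and $\mu_v^t=\mu_{v'}^t\ge\mu_v$. Thus $\Lambda_{v'}=[A_{v'}]c_v$, and Lemma \ref{lem:rigid} at $v$ gives $|e_v|\le\eta$.

Summing over all nodes gives $1-2\eta\le\Lambda_o\le2U(U-1)\eta+U\eta$. Therefore
\[
1\le3U^2\eta\le240\cdot36^4\,U^7\eps\le10^9\,U^7\eps.\qedhere
\]
\end{proof}

The upper bound uses the following fact. A fixed polynomial on a fixed box is approximated within $\eps$ by a ReLU network with bounded width, bounded weights and depth $O(\log\frac1\eps)$ \citep{yarotsky,ewang}.

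\begin{proof}[Proof of the upper bound in Theorem \ref{thm:gap}]
Substituting $\tau=x_3/4\pm\sigma$ gives
\[
f_*(x)=p_x(x_3/4)+\max_{\sigma\ge0}\big(-\sigma^4+\alpha\sigma^2+|\beta|\sigma\big),
\]
where $\alpha=x_2+\frac38x_3^2$ and $\beta=x_1+\frac12x_2x_3+\frac18x_3^3$. Compute approximations $a$ and $b'$ of $\alpha$ and $\beta$ within $\eps$, and put $b=|b'|+\eps$. Then $|a|\le2$ and $\eps\le b\le2$. Let $P(\sigma)=-\sigma^4+a\sigma^2+b\sigma$. Both $P$ and the polynomial in the display decrease for $\sigma\ge2$, so their maxima over $\sigma\ge0$ differ by at most $8\eps$.

Since $P'(0)>0>P'(2)$, the derivative has a zero $\sigma_*\in(0,2)$, and
\[
P'(\sigma)=(\sigma_*-\sigma)\big(4\sigma(\sigma+\sigma_*)+b/\sigma_*\big).
\]
For $\sigma\ge0$ the second factor is at least $\eps/2$. In particular $\sigma_*$ is the maximizer.

Let $R(\sigma,a,b)$ be a ReLU network within $\eps^2$ of $P'(\sigma)$ on $[-2,2]^3$. Let $\operatorname{clip}(u)=\max(-1,\min(u,1))$, and iterate
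\[
\sigma_0=1,\qquad\sigma_{k+1}=\sigma_k+2^{-k-1}\operatorname{clip}\big(R(\sigma_k,a,b)/\eps^2\big).
\]
The iterates stay in $[0,2]$. If $|\sigma_k-\sigma_*|\ge4\eps$, then $|P'(\sigma_k)|\ge2\eps^2$, so the step has length $2^{-k-1}$ and points toward $\sigma_*$. Otherwise the new distance is at most $4\eps+2^{-k-1}$. By induction, $|\sigma_k-\sigma_*|\le2^{-k}+4\eps$.

After $K=\lceil\log\frac1\eps\rceil$ steps, evaluate $p_x(x_3/4)+P(\sigma_K)$ within $\eps$. The total error is $O(\eps)$, the width is bounded, and the depth is $O(\log^2\frac1\eps)$. Replacing $\eps$ by a small constant multiple of itself completes the proof.
\end{proof}

Smoothing $f_*$ shows that the dependence on $\kappa$ in Theorem \ref{thm:main} cannot be subpolynomial.

\begin{cor}
Let $d=3$ and fix $B>0$. For all large $\kappa$ there is an $f\in\mathcal K_\kappa$ that is approximated within $1/16$ on $\Omega$ by a ReLU network of size $O(\log^2\kappa)$ with parameters of magnitude $\kappa^{O(1)}$, while every convex network within $B$ of $f$ on $\Omega_{1/2}$ has at least $c_B\kappa^{1/14}$ neurons. Here $c_B>0$ depends only on $B$.
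\end{cor}

\begin{proof}
Let $f_r$ be the convolution of $f_*$ with a standard mollifier of radius $r\le1$. It is convex, and on $\Omega$ we have $|f_r-f_*|\le Cr$, $|\nabla f_r|\le C$ and $\|\nabla^2f_r\|\le C/r$. Put $f=\frac12|x|^2+cf_r/r$ with a small absolute constant $c>0$. Then $f\in\mathcal K_\kappa$ for a suitable $r=\Theta(\kappa^{-1/2})$, and $f$ is within $1/32$ of $\frac12|x|^2+cf_*/r$. The upper bound in Theorem \ref{thm:gap} gives the ReLU network. If a convex network $F$ is within $B$ of $f$ on $\Omega_{1/2}$, then $rF/c$ is within $C(B+1)r$ of $f_*$ there. The lower bound in Theorem \ref{thm:gap} gives the claim.
\end{proof}

\end{document}
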